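# Monte Carlo with Lipschitz Transport from Finitely Many Line Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Rosenthal proposed sampling from a density with a Dacorogna–Moser flow whose velocity needs only one-dimensional integrals. We ask how accurate such a method can be. We work on the unit cube of fixed dimension $d\ge2$, with a uniform initial point and normalized $C^1$ densities obeying a fixed positive lower bound and a fixed gradient bound. Suppose the flux is linear, independent of time, tangent to the boundary and uniformly Lipschitz, and that each of its values uses $n$ line integrals. For a sufficiently large fixed Lipschitz bound, the optimal worst-case Wasserstein bias is $\exp(-\Theta(n^{1/d}))$. Hence first-order accuracy of a $k$-step Euler scheme needs order $(\log k)^d$ integrals per step, and this many suffice. We also construct a uniformly Lipschitz sampling map with error $C\exp(-cn^{1/d})$ that uses $n$ line integrals in total per sample. No uniformly Lipschitz deterministic sampler, even a nonlinear and adaptive one, beats $\exp(-Cn^{(d+1)/(d-1)})$. With $n$ point evaluations in place of integrals, its error is at least a negative power of $n$.

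**Keywords:** Monte Carlo estimation; Measure transport; Query complexity; Branched transport

## 1 Introduction

Fix $d\ge 2$, let $\lambda$ be Lebesgue measure on $K=[0,1]^d$, and let $f=1+h$ be a positive probability density on $K$. Suppose the vector field $b$ is Lipschitz, is tangent to the faces of $K$, and satisfies $\operatorname{div}b=-h$. Then the flow

$$\frac{d}{dt}T_t(x)=\frac{b(T_t(x))}{1+t\,h(T_t(x))},\qquad T_0(x)=x,\tag{1}$$

carries $\lambda$ to $f\lambda$ at time one [Dacorogna and Moser, 1990]. Brown and Rosenthal [2025] base a Monte Carlo method on (1). For a uniform initial law their flux is

$$b_l(x)=-w_l\int_0^{x_l}h(x_1,\dots,s,\dots,x_d)\,ds,\qquad w_l\ge0,\quad\sum_l w_l=1.\tag{2}$$

This costs $d$ line integrals per evaluation. They state a Wasserstein error of order $1/k$ for $k$ Euler steps, with a constant governed by the Lipschitz constant of the velocity. They also ask whether the instability in their experiments is inherent to the method.

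The flux (2) is not tangent to the boundary. For $h(x)=d^{-1}\sum_l(x_l-1/2)$ and $w_l>0$, it points outward on half of the face $x_l=1$. Trajectories therefore leave the support, and the stated guarantee fails. Heng et al. [2021, Section 3.2] had found divergent trajectories for the same type of formula. They give an exact flow that needs integrals of dimension up to $d$, and a generally biased Gibbs flow that needs only one-dimensional integrals. What remains is whether a better choice of line integrals can remove the bias.

Our main contribution answers this with matching bounds. Consider linear, time-independent, tangent fluxes with a large fixed Lipschitz bound, and $C^1$ densities with fixed bounds. With $n$ line integrals per evaluation, the best worst-case bias is $\exp(-\Theta(n^{1/d}))$ (Theorem 1). Thus no fixed number of line integrals repairs (2) within this class, while a polylogarithmic number restores the rate $1/k$.

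We then remove time stepping. A uniformly Lipschitz map attains error $C\exp(-cn^{1/d})$ with $n$ line integrals per sample (Theorem 7). A stretched exponential is the best possible form of the rate for all such maps (Theorem 8), although there our two exponents differ. With only point values of $f$, the error of such a map decays at best polynomially (Theorem 9).

For densities of finite smoothness, quadrature in an exact flow or transport to a polynomial surrogate [Westermann and Zech, 2023] gives algebraic error bounds. We know of no earlier superpolynomial rate for Lipschitz maps in the present model, and of no lower bound covering all choices of lines.

Several ingredients have precedents. Composing corrections over dyadic scales is familiar from the prescribed Jacobian problem [Rivière and Ye, 1996]. Hiding bumps from queries is standard in information-based complexity [Novak, 1988], but here the queries vary with the initial point and together reveal all of $f$. Our Lemma 4 is an analogue, for vector fields of small support, of the failure of irrigability at the critical exponent $1-1/d$ in branched transport [Devillanova and Solimini, 2007]. Bethuel [2020] proved a logarithmic form of that failure for networks, and Oudet and Santambrogio [2011] relate networks to concentrated vector fields. We prove the version we need directly.

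The results concern deterministic Lipschitz functions of one uniform point in $K$, so they do not restrict discontinuous methods such as rejection sampling. We assume the normalizing constant is known and line integrals are exact. These assumptions strengthen the lower bounds and are needed for the constructions. We do not track how constants depend on $d$.

Section 2 treats flows, Section 3 treats general Lipschitz samplers, and Section 4 treats point evaluations. Section 5 lists open questions.

## 2 Monte Carlo with flows built from line integrals

We write $|\cdot|$ for the Euclidean norm and for the measure of a set, and put $\|u\|_*=\sup|u|+\operatorname{Lip}u$. A dyadic cube $Q$ has side $\ell(Q)$. The Wasserstein distance of order $p$ is $\mathcal W_p$, and we use the dual formula for $\mathcal W_1$ over $1$-Lipschitz functions. Fix $\Lambda\ge2$ and define

$$\mathcal F=\Big\{f\in C^1(K):\int f=1,\ f\ge1/\Lambda,\ \operatorname{Lip}f\le\Lambda\Big\},\qquad X=\Big\{h\in C^1(K):\int h=0\Big\}.$$

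For $n\in\mathbb Z_+$ and $L\ge1$, an *$(n,L)$-flux rule* is a linear map $B$ from $X$ to vector fields on $K$ with three properties.

1. $\|Bh\|_*\le L\operatorname{Lip}h$.
2. $(Bh)_l(x)=0$ whenever $x_l\in\{0,1\}$.
3. For each $x\in K$ there are $n$ segments in $K$ such that $Bh(x)$ depends only on the restriction of $h$ to them.

The segments may depend on $x$ in any way. Let $T_1$ be the time-one map of (1) with $b=B(f-1)$, and set

$$\operatorname{Err}(B)=\sup_{f\in\mathcal F}\mathcal W_1\big((T_1)_\#\lambda,\ f\lambda\big).$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,L,\Lambda$.

**Theorem 1.** *Every $(n,L)$-flux rule satisfies*
$$\operatorname{Err}(B)\ge\exp(-Cn^{1/d}).$$
*Conversely, there is $L_0=L_0(d)$ such that for every $n$ some $(n,L_0)$-flux rule satisfies*
$$\operatorname{Err}(B)\le C\exp(-cn^{1/d}).$$
*Each value of this rule is a linear combination of at most $n$ integrals of $h$ over segments, with affine weights.*

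Since $\mathcal W_1\le\mathcal W_p\le C\mathcal W_1^{1/p}$ on $K$, the same rate holds for every fixed finite $p$. The proof first reduces the problem to the linear *defect*

$$\Delta(B)=\sup\Big\{\Big|\int_K(uh-\nabla u\cdot Bh)\Big|:\ \operatorname{Lip}u\le1,\ h\in X,\ \operatorname{Lip}h\le1\Big\}.$$

By tangency, the integral equals $\int u\,(h+\operatorname{div}Bh)$. In particular $\Delta(B)\le C$.

**Lemma 2.** *Every $(n,L)$-flux rule satisfies $c\,\Delta(B)^3\le\operatorname{Err}(B)\le C\Delta(B)$.*

*Proof.* The velocity $v_t=Bh/(1+th)$ is uniformly Lipschitz and tangent to the faces, so its flow consists of bi-Lipschitz homeomorphisms of $K$. Let $u$ be $1$-Lipschitz. Then $u_t=u\circ T_1\circ T_t^{-1}$ is $C$-Lipschitz and satisfies $\partial_tu_t+v_t\cdot\nabla u_t=0$ almost everywhere. Differentiating $\int u_t(1+th)$ gives
$$\int uf-\int u\circ T_1=\int_0^1\!\!\int(u_th-\nabla u_t\cdot Bh)\,dx\,dt,$$
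which proves the upper bound.

For the lower bound, take $h\in X$ with $\operatorname{Lip}h\le1$ and $0<\tau\le1/(2\sqrt d)$. Then $f=1+\tau h\in\mathcal F$, and its flow satisfies $T_1(x)=x+\tau Bh(x)+O(\tau^2)$ uniformly. Extend $u$ to a $1$-Lipschitz function on $\mathbb R^d$ and mollify at scale $\sqrt\tau$. The result $\bar u$ is $1$-Lipschitz, with $|u-\bar u|\le\sqrt\tau$ and $|\nabla^2\bar u|\le C/\sqrt\tau$. Taylor's formula gives
$$\int\bar uf-\int\bar u\circ T_1=\tau\int\bar u\,(h+\operatorname{div}Bh)+O(\tau^{3/2}).$$
As $h+\operatorname{div}Bh$ is bounded, we obtain $\Delta(B)\le\operatorname{Err}(B)/\tau+C\sqrt\tau$. If $\Delta(B)>0$, choose $\tau=c\,\Delta(B)^2$ with $c$ small. □

### 2.1 Construction of the flux

We repeatedly replace the unwanted part of the divergence by a copy that oscillates twice as fast. Work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ and let $\mathbf 1=(1,\dots,1)$. A *profile* is a Lipschitz function $G$ on $\mathbb T$ with $G(y+t\mathbf 1)=G(y)$ for all $t$.

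A *move* consists of the following data:

- a coordinate $k$ and a smooth curve $\gamma:\mathbb R\to\mathbb R^d$, with $\gamma_k(t)=t$ and $\gamma'$ of period one;
- one or two Lipschitz functions $\Gamma_r$ on $\mathbb T$, each constant along every curve $s\mapsto y+\gamma(s)-\gamma(y_k)$;
- smooth nonnegative $1$-periodic functions $p_r,q_r$ with $\int_0^1p_r=\int_0^1q_r$.

We say that the move takes $P=\sum_rp_r(y_k)\Gamma_r$ to $P'=\sum_rq_r(y_k)\Gamma_r$. Fix a periodic primitive $U_r$ of $q_r-p_r$. The field $\gamma'(y_k)$ is divergence free, has $k$-th component one, and is orthogonal to each $\nabla\Gamma_r$ almost everywhere. Hence

$$\operatorname{div}\Big(\sum_rU_r(y_k)\,\Gamma_r(y)\,\gamma'(y_k)\Big)=P'-P.\tag{3}$$

For a profile $G$, define
$$\mathcal AG(y)=2^{1-d}\sum_{z\in\{0\}\times\{0,1\}^{d-1}}G\big((y+z)/2\big).$$
This function has period one in $y_2,\dots,y_d$ and is invariant along $\mathbf 1$, so it is a profile. It has the same mean as $G$, and $\operatorname{Lip}\mathcal AG\le\frac12\operatorname{Lip}G$.

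**Lemma 3.** *For every profile $G$, a chain of at most $3d$ moves takes $G$ to $G(2\,\cdot)$, and another such chain takes $G$ to $(\mathcal AG)(2\,\cdot)$. The data $k,\gamma,p_r,q_r$ do not depend on $G$. Each $\Gamma_r(y)$ is an average of at most $2^d$ values of $G$, at points independent of $G$, and $\|\Gamma_r\|_*\le C_d\|G\|_*$.*

*Proof.* Let $\omega_1,\omega_2$ be smooth nonnegative $1$-periodic functions of mean one, supported modulo one in $I_1=[0.1,0.4]$ and $I_2=[0.6,0.9]$. Let $a\in\{1,2\}^d$, and let $\zeta$ be smooth with $\zeta(t+1)-\zeta(t)$ a constant integer. Put
$$\Gamma^\zeta(y)=G(a_1y_1,\dots,\zeta(y_k),\dots,a_dy_d),\qquad\gamma(t)=te_k+\zeta(t)\sum_{l\ne k}e_l/a_l,$$
where $\zeta(y_k)$ is the $k$-th argument. Along the curves of $\gamma$ all arguments of $G$ change by the same amount, so $\Gamma^\zeta$ is constant on them.

Take $\zeta_1(t)=t$ and $\zeta_3(t)=2t$. Take $\zeta_2$ periodic, equal to $t$ on $I_1$ and to $2t$ on $I_2$. The three moves
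$$\Gamma^{\zeta_1}\ \to\ \omega_1\Gamma^{\zeta_1}=\omega_1\Gamma^{\zeta_2}\ \to\ \omega_2\Gamma^{\zeta_2}=\omega_2\Gamma^{\zeta_3}\ \to\ \Gamma^{\zeta_3}$$
change the $k$-th argument from $y_k$ to $2y_k$. Here the $\omega_i$ are evaluated at $y_k$. Doing this for $k=1,\dots,d$ gives the first chain.

For the second chain take $a=\mathbf 1$, and take $\zeta$ periodic, equal to $t$ on $I_1$ and to $t+1/2$ on $I_2$. With $G^+=G(\cdot+e_k/2)$ we have the three moves
$$G\ \to\ \omega_1G=\omega_1\Gamma^\zeta\ \to\ \tfrac12(\omega_1+\omega_2)\Gamma^\zeta=\tfrac12(\omega_1G+\omega_2G^+)\ \to\ \tfrac12(G+G^+).$$
The first and last use $\gamma(t)=t\mathbf 1$. The result is again a profile, and doing this for $k=2,\dots,d$ produces $(\mathcal AG)(2\,\cdot)$. The remaining claims follow from the formulas. □

*Proof of the upper bound in Theorem 1.* Until the last line, constants depend only on $d$. The folding map $\pi:\mathbb T\to K$, given by $\pi(y)_l=2\operatorname{dist}(y_l,\mathbb Z)$, is $2$-Lipschitz and preserves measure. Define

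$$G_0(y)=\int_0^1h(\pi(y+t\mathbf 1))\,dt,\qquad H(y)=\int_0^1(1-t)\,h(\pi(y+t\mathbf 1))\,dt.\tag{4}$$

Each value uses at most $2d+1$ segments of $K$. The function $G_0$ is a profile of mean zero, and integration by parts gives

$$\operatorname{div}(H\mathbf 1)=G_0-h\circ\pi.\tag{5}$$

Let $J$ be a power of two. Put $G_{j+1}=\mathcal AG_j$ if $2^j<J$, and $G_{j+1}=G_j$ otherwise. A value of any $G_j$ uses at most $CJ^{d-1}$ line integrals. Since each $G_j$ has mean zero,

$$\|G_j\|_*\le C\max(2^{-j},1/J)\operatorname{Lip}h,\qquad\sum_{j<J}\|G_j\|_*\le C\operatorname{Lip}h.\tag{6}$$

Lemma 3 and (3) give fields $b_j$ with $\operatorname{div}b_j=G_{j+1}(2\,\cdot)-G_j$ and $\|b_j\|_*\le C\|G_j\|_*$. Set
$$b(y)=H(y)\mathbf 1+\sum_{j<J}2^{-j}b_j(2^jy).$$
Then $\|b\|_*\le C\operatorname{Lip}h$ by (6), each value of $b$ uses at most $CJ^d$ line integrals, and
$$\operatorname{div}b=G_J(2^J\cdot)-h\circ\pi.$$

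To return to the cube, average over the $2^d$ diagonal sign matrices $R$:
$$\bar b(y)=2^{-d}\sum_RR\,b(Ry),\qquad Bh(x)=2\,\bar b(x/2).$$
The component $\bar b_l$ is odd and $1$-periodic in $y_l$, so it vanishes at $y_l\in\{0,1/2\}$. Hence $Bh$ is tangent to the faces. Moreover,
$$h(x)+\operatorname{div}Bh(x)=2^{-d}\sum_RG_J(2^{J-1}Rx).$$
The right side is bounded by $C\operatorname{Lip}h$ and has integral zero on every dyadic cube of side $2^{1-J}$. Therefore $\Delta(B)\le C2^{-J}$. Choose the largest $J$ allowed by the budget $n$, taking $B=0$ if there is none, and apply Lemma 2. □

### 2.2 The lower bound for flows

We first show that a field of small support needs a large gradient to imitate a spread-out divergence.

**Lemma 4.** *There are $\theta_0\in(0,2^{-d-1}]$ and $C$, depending only on $d$, with the following property. Let $D:K\to\mathbb R^d$ be Lipschitz, with $|\{D\ne0\}|\le\theta_0$ and $\int|\nabla D|\le E$, where $E\ge1$. Let $\rho$ be measurable with $|\rho|\le2$ and $\int\rho=1$. Suppose*
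$$\Big|\int(u\rho+\nabla u\cdot D)\Big|\le\varepsilon$$
*for all $1$-Lipschitz $u$ vanishing on $\partial K$. Then $\varepsilon\ge\exp(-CE^{1-1/d})$.*

*Proof.* Consider the maximal dyadic cubes $Q$ in which $\{D\ne0\}$ has relative measure greater than $2^{-d-1}$. All sums below are over these cubes. They cover $\{D\neq0\}$ up to a null set, and $\sum|Q|\le2^{d+1}\theta_0\le1$. None of them is $K$, so by maximality $D$ vanishes on at least half of each. Poincaré's inequality gives

$$\int_Q|D|\le C\ell(Q)\int_Q|\nabla D|.\tag{7}$$

For $w=2^{-k}$, put
$$V_k=\sum_{\ell(Q)\ge w}\ell(Q)\,w^{d-1},\qquad E_k=\sum_{\ell(Q)<w}\frac{\ell(Q)}{w}\int_Q|\nabla D|.$$
Summing geometric series gives $\sum_kV_k\le2$ and $\sum_kE_k\le E$. Thus for any integer $J\ge1$ some $k\in[J,2J)$ has $V_k\le6/J$ and $E_k\le3E/J$. Fix this $k$, call the closed cubes of side at least $w$ *large*, and let
$$\delta=c_1wJ^{1/(d-1)}\le c_1.$$

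Let $u(x)$ be the minimum of $\delta$ and the infimum, over polygonal paths in $K$ from $x$ to $\partial K$, of the length spent outside the large cubes. Then $u$ is $1$-Lipschitz, vanishes on $\partial K$, and is constant on each large cube.

Suppose $u(x)<\delta$ and $\operatorname{dist}(x,\partial K)>2\delta$. On a path witnessing $u(x)<\delta$, the distance from $x$ takes every value in $[0,2\delta]$. The values it takes outside the large cubes have measure less than $\delta$. Hence the large cubes within distance $2\delta$ of $x$ satisfy $\sum\min(\operatorname{diam}Q,\delta)\ge\delta$. Integrating this over $x$ gives
$$|\{u<\delta\}|\le4d\delta+C\sum_{Q\text{ large}}\big(\ell(Q)\delta^{d-1}+|Q|\big)\le C\big(c_1+c_1^{d-1}+\theta_0\big).$$
Choose $c_1$ and $\theta_0$ so that this is at most $1/4$. Then $\int u\rho=\delta-\int(\delta-u)\rho\ge\delta/2$.

On the other hand, $\nabla u=0$ almost everywhere on the large cubes, so (7) gives
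$$\Big|\int\nabla u\cdot D\Big|\le CwE_k\le CwE/J.$$
This is at most $\delta/4$ when $J=\lceil C'E^{1-1/d}\rceil$ with $C'$ large. Therefore $\varepsilon\ge\delta/4\ge c_14^{-J-1}$. □

All our lower bounds use the same bumps. Fix a smooth, nonzero, nonnegative, $1$-Lipschitz function $\phi$ with compact support in $(0,1)^d$. For a dyadic $\eta\le 1/2$, divide $K$ into $N=\eta^{-d}$ cells with lower corners $z_i$, and put

$$\phi_i(x)=\eta\,\phi\big((x-z_i)/\eta\big),\qquad m=\int\phi_i=\eta^{d+1}\int\phi.\tag{8}$$

Then $\operatorname{Lip}\sum_is_i\phi_i\le\max_i|s_i|$, and a segment meets at most $d/\eta$ of the supports. Given $\theta\in(0,1/2)$, the *$\theta$-grid* uses the largest dyadic $\eta$ with $dn\eta^{d-1}\le\theta$. On this grid, $n$ segments meet at most $\theta N$ supports, $N\ge1/\theta$, and $\eta$ is comparable to $(\theta/n)^{1/(d-1)}$.

By Lemma 2, the next proposition completes the proof of Theorem 1.

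**Proposition 5.** *Every $(n,L)$-flux rule satisfies $\Delta(B)\ge\exp(-CL^{1-1/d}n^{1/d})$, where $C$ depends only on $d$.*

*Proof.* Constants here depend only on $d$. Use the $\theta$-grid with $\theta=\theta_0/4$.

*Step 1: extension to nonzero means.* For $h\in C^1(K)$, define
$$\tilde Bh(x)=B\Big(h-\psi\int h\Big)(x),$$
where $\psi$ is any $C^1$ function of integral one that vanishes on the segments of $x$. By property 3 the choice of $\psi$ does not matter. Thus $\tilde B$ is a linear extension of $B$ whose fields are tangent to the faces, and $\tilde Bh(x)=0$ if $h$ vanishes on the segments of $x$.

For any two points, at least $N/2$ bumps avoid the segments of both. Their normalized sum is a common choice of $\psi$ with $\operatorname{Lip}\psi\le C/\eta$. Hence

$$\operatorname{Lip}\tilde Bh\le L\Big(\operatorname{Lip}h+\frac C\eta\Big|\int h\Big|\Big).\tag{9}$$

Put $D_i=\tilde B\phi_i$. Apply (9) to each of the finitely many sums $\sum_i\pm\phi_i$, whose integrals have modulus at most $\eta$. Choosing the signs separately for each point and each matrix entry gives the first of the bounds

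$$\sum_i|\nabla D_i|\le CL\quad\text{a.e.},\qquad\sum_i1_{\{D_i\ne0\}}\le\theta N.\tag{10}$$

The second follows from the choice of grid.

Let $\sigma=1+\operatorname{div}\tilde B1$, so that $\int\sigma=1$. By (9) we have $|\sigma|\le M$, where $M=C_1L/\eta$ and $C_1$ is large. The definition of $\Delta=\Delta(B)$, applied to $\phi_i-m$, gives

$$\Big|\int(m\sigma u+\nabla u\cdot D_i)-\int u\phi_i\Big|\le\Delta\qquad\text{if }\operatorname{Lip}u\le1.\tag{11}$$

So away from its bump, every $D_i$ has approximately the same divergence $m\sigma$, although most $D_i$ have small support.

*Step 2: localization.* Let $R$ be a dyadic cube of side $r\le1/2$ and lower corner $z$, on which $\sigma$ has average $A$ with $|A|\ge1$. At most $N/4$ bump supports meet $R$. By (10) and Markov's inequality, some $i$ satisfies
$$\phi_i|_R=0,\qquad|\{D_i\ne0\}\cap R|\le\theta_0|R|,\qquad\int_R|\nabla D_i|\le CL|R|/N.$$
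On $K$ define $D(y)=D_i(z+ry)/(mAr)$. For $C_1$ large enough, $\int|\nabla D|\le CL/(Nm|A|)\le M/|A|$.

Let $\rho$ be obtained by averaging $\sigma(z+r\,\cdot)/A$ over the dyadic cubes of side $2^{-s}$, where
$$s=\Big\lceil C_2\big((M/|A|)^{1-1/d}+\log M\big)\Big\rceil.$$
Then $\int\rho=1$. Given a $1$-Lipschitz $u$ vanishing on $\partial K$, apply (11) to $ru((\cdot-z)/r)$ extended by zero. This gives
$$\Big|\int(u\rho+\nabla u\cdot D)\Big|\le\frac{\Delta}{mr^{d+1}}+\sqrt d\,M2^{-s}.$$
If $|\rho|\le2$, Lemma 4 bounds the right side below by $\exp(-C(M/|A|)^{1-1/d})$. For $C_2$ large, this is at least $2\sqrt d\,M2^{-s}$. Consequently one of the following holds:

(a) $\Delta\ge mr^{d+1}2^{-s}$;

(b) on some dyadic subcube of $R$ of side $2^{-s}r$, the average of $\sigma$ has modulus greater than $2|A|$.

*Step 3: iteration.* Since $\int\sigma=1$, we can start with $r=1/2$. In case (b), repeat Step 2 on the subcube. The value $|A|$ doubles each time and is at most $M$, so (a) occurs within $1+\log_2M$ rounds. The values of $s$ used sum to at most $C(M^{1-1/d}+\log^2M)\le CM^{1-1/d}$. Since $m\ge cM^{-d-1}$, we get $\Delta\ge\exp(-CM^{1-1/d})$. Finally, $M\le CLn^{1/(d-1)}$. □

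### 2.3 First-order discretizations

Let $\operatorname{Err}_k(B)$ be the worst-case $\mathcal W_1$ error when (1) is replaced by $k$ equal Euler steps.

**Corollary 6.** *Fix $L\ge L_0$. For all large $k$, some $(n,L)$-flux rule with $n\le C(\log k)^d$ has $\operatorname{Err}_k(B)\le C/k$. Conversely, for each fixed $A>0$ and all large $k$, any $(n,L)$-flux rule with $\operatorname{Err}_k(B)\le A/k$ has $n\ge c(\log k)^d$.*

*Proof.* The velocity is bounded and Lipschitz in $(t,x)$, uniformly in $n$ and $f$. Tangency bounds its $l$-th component by $C\min(x_l,1-x_l)$, so the Euler steps stay in $K$ for large $k$. The usual Grönwall estimate places the Euler endpoint within $C/k$ of $T_1(x)$. Thus $|\operatorname{Err}_k(B)-\operatorname{Err}(B)|\le C/k$, and Theorem 1 applies. □

## 3 Monte Carlo with general Lipschitz samplers

We now count every query made in producing a sample. An *$(n,L)$-sampler* is a deterministic algorithm that receives $x\in K$ and adaptively chooses at most $n$ segments in $K$. It is shown the restriction of $f$ to each, and returns $T_f(x)\in K$. The only further requirement is that $x\mapsto T_f(x)$ be $L$-Lipschitz for each $f\in\mathcal F$. Its dependence on $f$ is arbitrary.

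**Theorem 7.** *There is $L_1=L_1(d,\Lambda)$ such that for every $n$ some $(n,L_1)$-sampler satisfies*
$$\sup_{f\in\mathcal F}\mathcal W_\infty\big((T_f)_\#\lambda,\ f\lambda\big)\le C\exp(-cn^{1/d}).$$
*It uses only one integral, with an affine weight, from each queried segment.*

*Proof.* We first realize a move by an exact map. Consider a move of Lemma 3 from $P$ to $P'$, with $\|\Gamma_r\|_*\le\beta\le C$. Let $c_0\in(0,1]$ satisfy $c_0+P\ge1/\Lambda$ and $c_0+P'\ge1/\Lambda$. Define $\alpha(y)$ by

$$\int_0^{\alpha(y)}\Big(c_0+\sum_rp_r(y_k+s)\Gamma_r(y)\Big)ds=\sum_rU_r(y_k)\Gamma_r(y),\tag{12}$$

and put $S(y)=y+\gamma(y_k+\alpha(y))-\gamma(y_k)$. Computing $S(y)$ needs only the numbers $\Gamma_r(y)$.

The integrand in (12) is the value of $c_0+P$ along the curve through $y$, so it is at least $1/\Lambda$. Hence $\alpha$ is well defined and periodic, and $|\alpha|\le C\beta$. Comparing (12) at two points gives $\operatorname{Lip}\alpha\le C\beta$, so $\operatorname{Lip}S\le1+C\beta$.

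Parametrize one curve by $t=y_k$ and write $t'=t+\alpha$. Differentiating (12) along it gives
$$(c_0+P)(t')\,dt'=(c_0+P')(t)\,dt.$$
The coordinates $(z,t)\mapsto z+\gamma(t)$, with $z_k=0$, preserve volume, and $S$ commutes with integer translations. So $S$ is a homeomorphism of $\mathbb T$ that pushes the density $c_0+P'$ to $c_0+P$.

Now take $h=f-1$ and the profiles $G_j$ of Section 2.1. By (6), there is $j_0=j_0(d,\Lambda)$ such that, if $j\ge j_0$ and $J\ge2^{j_0}$, all functions in the chain from $G_j$ to $G_{j+1}(2\,\cdot)$ have modulus at most $1/2$. For these $j$ use $c_0=1$. For $j<j_0$ use $c_0=1/\Lambda$ and apply the chain to the profile $1-c_0+G_j$. This profile is nonnegative because $1+G_j$ is an average of values of $f$, so every function in its chain is nonnegative.

Composing the maps of each chain and rescaling by $2^{-j}$ gives maps $S_j$ that push $1+G_{j+1}(2^{j+1}\cdot)$ to $1+G_j(2^j\cdot)$. They satisfy $\operatorname{Lip}S_j\le C$ for $j<j_0$, and $\operatorname{Lip}S_j\le1+C\|G_j\|_*$ otherwise. By (6), the map $\Psi=S_0\circ\dots\circ S_{J-1}$ is $C$-Lipschitz. Each of its values uses at most $CJ^d$ line integrals.

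It remains to push $1+G_0$ to $F=f\circ\pi$. By (5) and the same differentiation, this is done by $S_*(y)=y+\alpha(y)\mathbf 1$, where now
$$\int_0^{\alpha(y)}F(y+s\mathbf 1)\,ds=H(y).$$
Put $M_0=1+\sqrt d\,\Lambda\ge\sup F$ and iterate
$$\alpha_0=0,\qquad\alpha_{i+1}=\alpha_i-\frac1{M_0}\Big(\int_0^{\alpha_i}F(y+s\mathbf 1)\,ds-H(y)\Big).$$
This iteration contracts with factor $q=1-1/(\Lambda M_0)$. The iterates are uniformly bounded, so each step uses at most $C$ segments. They also satisfy $\operatorname{Lip}\alpha_{i+1}\le q\operatorname{Lip}\alpha_i+C$. After $CJ$ steps we obtain a $C$-Lipschitz map $\hat S_*$ within $2^{-J}$ of $S_*$.

Regard $K$ as a fundamental domain of $\mathbb T$ and set $T_f=\pi\circ\hat S_*\circ\Psi$. The map $\pi\circ S_*\circ\Psi$ pushes $1+G_J(2^J\cdot)$ exactly to $f$. This initial density gives every dyadic cube of side $2^{-J}$ the same mass as $\lambda$ does, so it is within $\sqrt d\,2^{-J}$ of $\lambda$ in $\mathcal W_\infty$. The error of $T_f$ is therefore at most $C2^{-J}$, at a cost of $CJ^d$ line integrals. Take the largest $J$ allowed by $n$. If no $J\ge2^{j_0}$ is allowed, then $n\le C$ and the identity map suffices. □

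Nonlinearity and adaptivity do not make a Lipschitz sampler exact.

**Theorem 8.** *Every $(n,L)$-sampler satisfies*
$$\sup_{f\in\mathcal F}\mathcal W_1\big((T_f)_\#\lambda,\ f\lambda\big)\ge\exp\big(-Cn^{(d+1)/(d-1)}\big).$$

The proof runs the algorithm on a function of mass less than one. Each run is unable to detect the missing mass, and the resulting inconsistency must appear at every scale above the accuracy of the sampler.

*Proof.* Let $\varepsilon$ be the worst-case error. Set
$$a=1+L\sqrt d,\qquad R=\lceil2(6a)^d\rceil+2,\qquad\theta=\frac1{2(R+3^d)}.$$
On the $\theta$-grid, let $f_i=1-m+\phi_i\in\mathcal F$ and write $Y_i=T_{f_i}$.

Run the algorithm at $x$, answering every query with the constant $1-m$. Throughout the first $n$ queries these answers agree with some $f_i$, so the run ends with an output $Y_0(x)$. Let $I(x)$ be the set of indices whose supports were met. Then $\#I(x)\le\theta N$, and $Y_i(x)=Y_0(x)$ for $i\notin I(x)$. Any two points share such an index, so $Y_0$ is $L$-Lipschitz.

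For a dyadic cube $Q$ with centre $x_Q$, define
$$\beta_i(Q)=\frac1{\ell(Q)}\int_Q|Y_i-Y_0|\quad\text{if }Y_i(x_Q)=Y_0(x_Q),$$
and $\beta_i(Q)=0$ otherwise. In the first case $|Y_i-Y_0|\le L\sqrt d\,\ell(Q)$ on $Q$. Summing a geometric series over the cubes containing each point gives

$$\sum_{Q\text{ dyadic}}\beta_i(Q)\le2L\sqrt d.\tag{13}$$

Call a dyadic $\delta$ *admissible* if $\delta\le c_2m$ and $\varepsilon\le c_2m\delta^{d+1}$, where $c_2$ is a small constant. We claim that each admissible $\delta$ satisfies

$$\frac1N\sum_i\sum_{\ell(Q)=\delta}\beta_i(Q)\ge cm.\tag{14}$$

By (13) there are then at most $C/m$ admissible scales. This gives $\log(1/\varepsilon)\le C/m\le Cn^{(d+1)/(d-1)}$, as required.

To prove (14), for $y\in\mathbb R^d$ let $\mathcal Q(y)$ be the set of dyadic cubes of side $\delta$ with $|Y_0(x_Q)-y|\le a\delta$. This set has fewer than $R$ elements. Otherwise choose $R$ of them, and an index $i$ outside all their sets $I(x_Q)$. Then $Y_i$ maps these cubes into the ball of radius $2a\delta$ about $y$. Test with the positive part of $\delta$ minus the distance to this ball. Since $f_i\le2$, we get
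$$R\delta^{d+1}\le2(6a)^d\delta^{d+1}+\varepsilon,$$
which contradicts the choice of $R$.

Call $i$ *good for $y$* if $i\notin I(x_Q)$ for all $Q\in\mathcal Q(y)$ and $\phi_i$ vanishes within distance $\delta$ of $y$. As $\delta\le\eta$, at most $R\theta N+3^d\le N/2$ indices are not good.

Let $\kappa(z)$ be the multiple of $(\delta-|z|)_+$ with integral one, so that $\operatorname{Lip}\kappa\le C\delta^{-d-1}$. Put
$$\rho(y)=\int_K\kappa(y-Y_0(x))\,dx.$$
Only cubes in $\mathcal Q(y)$ contribute to this integral. For good $i$ it follows that
$$\begin{aligned}\rho(y)&\le\int_K\kappa(y-Y_i(x))\,dx+C\delta^{-d}\sum_{Q\in\mathcal Q(y)}\beta_i(Q)\\&\le1-m+C\varepsilon\delta^{-d-1}+C\delta^{-d}\sum_{Q\in\mathcal Q(y)}\beta_i(Q).\end{aligned}$$
Average over the good indices, bounding the average of the last term by twice its average over all indices. Then integrate over $[-\delta,1+\delta]^d$, on which $\rho$ has integral one. Each $Q$ belongs to $\mathcal Q(y)$ for a set of $y$ of volume at most $C\delta^d$, so
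$$1\le(1+2\delta)^d\big(1-m+C\varepsilon\delta^{-d-1}\big)+\frac CN\sum_i\sum_{\ell(Q)=\delta}\beta_i(Q).$$
For small $c_2$ the first term is at most $1-m/2$, which proves (14). □

## 4 Monte Carlo with point evaluations

In practice a line integral is computed by quadrature. The next result shows that no implementation by point values can keep both the Lipschitz bound and the rate of Theorem 7.

**Theorem 9.** *Every $(n,L)$-sampler whose queries are single points satisfies*
$$\sup_{f\in\mathcal F}\mathcal W_1\big((T_f)_\#\lambda,\ f\lambda\big)\ge c\,n^{-d(d+1)}.$$

*Proof.* Let $\varepsilon$ be the worst-case error. Use the bumps (8) with a dyadic $\eta\le1/4$ to be chosen. Pair the $N/4$ bumps in $\{x_1<1/4\}$ with those in $\{x_1>3/4\}$. Each pair $(i,i')$, with $i$ on the left, gives a density $1-\phi_i+\phi_{i'}\in\mathcal F$.

Let $Y_0$ be the map for the uniform density. At each $x$ its queries meet at most $n$ pairs. So for some pair, with density $f$ and map $Y$, the set $\Omega=\{Y\ne Y_0\}$ has measure at most $\theta=4n\eta^d$.

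Let $\chi$ be the image of $\lambda|_\Omega$ under the first coordinate of $Y_0$. By the weak-type maximal inequality on $\mathbb R$, there is a set $Z\subset[1/4,3/4]$ with $|Z|\ge1/4$ such that

$$\chi([t-r,t+r])\le C\theta r\qquad\text{for all }t\in Z,\ r>0.\tag{15}$$

Fix $t\in Z$. Suppose $x\in\Omega$ and $t$ lies between $Y_0(x)_1$ and $Y(x)_1$. Put $r=|Y(x)-Y_0(x)|\le\sqrt d$. The points of $K$ at distance less than $r/(2L)$ from $x$ belong to $\Omega$ and have measure at least $cr^d$. The first coordinate of $Y_0$ maps them into $[t-2r,t+2r]$. By (15), $r\le r_0:=C\theta^{1/(d-1)}$. Applying (15) again, the set of all such $x$ has measure at most $C\theta r_0\le C\theta^{d/(d-1)}$.

The function $u(y)=|Z\cap[0,y_1]|$ is $1$-Lipschitz. Integrating the last bound over $t\in Z$ gives
$$\int|u\circ Y-u\circ Y_0|\le C\theta^{d/(d-1)}.$$
But $\int u\,(f-1)=m|Z|\ge m/4$. Therefore
$$2\varepsilon\ge\frac m4-C\theta^{d/(d-1)}\ge\eta^{d+1}\Big(c-C(n^d\eta)^{1/(d-1)}\Big).$$
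Taking $\eta$ comparable to a sufficiently small multiple of $n^{-d}$ finishes the proof. □

## 5 Conclusion

In dimension at least two, finitely many line integrals never give a uniformly Lipschitz sampler that is exact on $\mathcal F$. They do give stretched exponential accuracy, which point evaluations cannot match. For flows driven by linear, time-independent flux rules, the exponent is exactly $1/d$.

Two gaps remain. For arbitrary Lipschitz samplers we have only placed the exponent between $1/d$ and $(d+1)/(d-1)$, and we do not claim that the power in Theorem 9 is optimal. Whether the constructions can be made practical depends on the growth of their constants with $d$ and $\Lambda$, which we have not studied.

## References

Fabrice Bethuel. A counterexample to the weak density of smooth maps between manifolds in Sobolev spaces. *Inventiones Mathematicae*, 219, 2020. arXiv:1401.1649.

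Austin Brown and Jeffrey S. Rosenthal. Monte Carlo with approximate solutions to Dacorogna–Moser flows. Preprint, May 13, 2025.

Bernard Dacorogna and Jürgen Moser. On a partial differential equation involving the Jacobian determinant. *Annales de l'Institut Henri Poincaré C*, 7(1):1–26, 1990.

Giuseppe Devillanova and Sergio Solimini. On the dimension of an irrigable measure. *Rendiconti del Seminario Matematico della Università di Padova*, 117, 2007.

Jeremy Heng, Arnaud Doucet, and Yvo Pokern. Gibbs flow for approximate transport with applications to Bayesian computation. *Journal of the Royal Statistical Society, Series B*, 83(1), 2021. The section number refers to the December 2015 version of arXiv:1509.08787.

Erich Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer, 1988.

Édouard Oudet and Filippo Santambrogio. A Modica–Mortola approximation for branched transport and applications. *Archive for Rational Mechanics and Analysis*, 201, 2011.

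Tristan Rivière and Dong Ye. Resolutions of the prescribed volume form equation. *Nonlinear Differential Equations and Applications*, 3, 1996.

Josephine Westermann and Jakob Zech. Measure transport via polynomial density surrogates. arXiv:2311.04172, 2023.
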